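# Candidate Sets Determine the Parameterized Approximability of Group Fair k-Center

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Fair $k$-Center (GF-$k$-CEN) asks for $k$ clusters of minimum radius in which every demographic group has a prescribed share. With a small additive violation, the problem has a Fixed-Parameter Tractable (FPT) approximation scheme in doubling metrics, which enumerates centers from a candidate set chosen without looking at the groups. We ask whether, on some class of metrics, another method can do better than such enumeration. If each point may belong to two groups, the answer is no. For **every** class of finite metrics, the optimal FPT approximation ratio equals a geometric quantity that we call the candidate ratio, assuming a non-uniform form of FPT $\ne$ W[1]. We then compute this ratio. For a minor-closed graph class it is 1 if some $K_{2,t}$ is excluded and 2 otherwise, and this dichotomy also holds for disjoint groups. For Euclidean spaces of unbounded dimension it is $1.833\ldots$. These two classifications need only FPT $\ne$ W[1].

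## 1 Introduction

Clustering divides a data set into groups of similar points. In the $k$-center formulation, we choose $k$ of the points as centers and minimize the largest distance from a point to its center. Group fairness further requires the share of each demographic group in each cluster to lie between given bounds. We study this problem in FPT($k$) time, meaning time $f(k)n^{O(1)}$ on $n$ points, with no restriction on the number $m$ of groups.

[Chierichetti *et al.*, 2017] initiated the subject with two groups. [Bercea *et al.*, 2019] treated many disjoint groups and obtained ratio 3 with violation one. [Bera *et al.*, 2019] allowed each point to lie in $\Delta$ groups, as happens when several attributes are protected, and obtained ratio 4 with violation $4\Delta+3$. [Harb and Lam, 2020] lowered this ratio to 3. Among parameterized results, [Goyal and Jaiswal, 2023] gave ratio 2 in FPT($k,m$) time and showed that 2 is optimal in general metrics. [Wu *et al.*, 2026] gave ratio $1+\varepsilon$ with violation one in FPT($k$) time for doubling metrics, and proposed overlapping groups as a further direction.

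Both parameterized algorithms compute a small candidate set from the distances alone and then try all ways of choosing centers from it. This looks wasteful, since the groups should help to locate the centers. It also looks geometrically restrictive. Unconstrained $k$-center has parameterized approximation schemes in planar metrics [Abbasi *et al.*, 2023], where small candidate sets need not exist. This leads to our question: *on which classes of metrics is the candidate method the best possible FPT algorithm?*

### 1.1 Our Contributions

We call $E$ a candidate set for ratio $\rho$ if every ball of radius $r$ is contained in a ball of radius $\rho r$ centered in $E$. A candidate need not be close to the center that it replaces. The *candidate ratio* $\rho^*(\mathcal M)\in[1,2]$ of a class $\mathcal M$ is the infimum of the ratios that admit candidate sets of subpolynomial size (Definition 3).

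- We prove that $\rho^*(\mathcal M)$ is the FPT approximation threshold on every class $\mathcal M$, already for two attributes. No closure property of $\mathcal M$ is assumed.
- We construct optimal-ratio candidate sets in two settings of unbounded doubling dimension. To our knowledge, no ratio below 2 was known in either.

| Metrics | Ratio | Time | Reference |
|---|---|---|---|
| General | $2$ | FPT($k,m$) | [Goyal and Jaiswal, 2023] |
| Doubling | $1+\varepsilon$ | FPT($k$) | [Wu *et al.*, 2026] |
| Any class $\mathcal M$ | $\rho^*(\mathcal M)+\varepsilon$, tight for $\Delta\ge2$ | FPT($k$) | Theorem 1 |
| $K_{2,t}$-minor-free | $1+\varepsilon$ | FPT($k$) | Theorem 2 |
| Other minor-closed | $2$, tight for $\Delta\ge1$ | FPT($k$) | Theorem 2 |
| Euclidean, any dimension | $1.833\ldots+\varepsilon$, tight for $\Delta\ge2$ | FPT($k$) | Theorem 3 |

Table 1: Parameterized results for GF-$k$-CEN. The FPT($k$) algorithms have additive violation.

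A $(\rho,\lambda)$-approximation has ratio $\rho$ and additive violation $\lambda$. Throughout, $\varepsilon\in(0,1/2]$, and $\eta\in(0,1)$ is an arbitrary constant.

**Theorem 1.** *Let $\mathcal M$ be any class of finite metric spaces.*

1. *For every $\rho>\rho^*(\mathcal M)$, GF-$k$-CEN on $\mathcal M$ has a $(\rho,4\Delta+3)$-approximation in FPT($k$) time. The algorithm takes one integer $g(k)$ as advice, so it is uniform when $g$ is computable.*
2. *Under Hypothesis 1, for $1\le\rho<\rho^*(\mathcal M)$ there is no $(\rho,n^{1-\eta})$-approximation in FPT($k$) time, even with advice depending on $k$. This holds even if $\Delta=2$ and $\vec\alpha=\vec\beta$.*

**Theorem 2.** *Let $\mathcal G$ be a minor-closed graph class. Consider vertex subsets of connected graphs in $\mathcal G$, with positive edge lengths and shortest-path distances.*

1. *If $K_{2,t}\notin\mathcal G$, there is a $(1+\varepsilon,4\Delta+3)$-approximation with running time $(kt/\varepsilon)^{O(k/\varepsilon^2)}n^{O(1)}$.*
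2. *If $\mathcal G$ contains every $K_{2,t}$, there is a $(2,4\Delta+3)$-approximation in FPT($k$) time. Unless FPT $=$ W[1], there is no $(2-\varepsilon,n^{1-\eta})$-approximation in FPT($k$) time, even for disjoint groups.*

Thus outerplanar graphs admit an approximation scheme, while planar graphs of treewidth 2 are as hard as general metrics.

For the last result, let $\omega(\sigma)=\sqrt{1-\sigma^2}+\sqrt{1-(1-\sigma)^2}$. This function is concave and symmetric about $1/2$, so it decreases on $[1/2,1]$. Let $s\approx0.8349$ be the unique solution of $\omega(s)^2=2\sqrt2\,s$ in this interval, and put
$$\rho_E=\sqrt{1+2\sqrt2\,s}\approx1.8334 .$$

**Theorem 3.** *In Euclidean spaces of arbitrary dimension, with centers chosen among the data points, there is a $(\rho_E+\varepsilon,4\Delta+3)$-approximation with running time $(1/\varepsilon)^{O(k^2)}n^{O(1)}$. Unless FPT $=$ W[1], there is no $(\rho_E-\varepsilon,n^{1-\eta})$-approximation in FPT($k$) time for $\Delta=2$.*

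### 1.2 Other Related Work

[Abbasi *et al.*, 2023] obtained parameterized schemes for unconstrained clustering in metrics of bounded scatter dimension. [Bourneuf and Pilipczuk, 2025] bounded this dimension in all proper minor-closed classes, and [Bhore *et al.*, 2025] extended the approach to several constrained problems. By Theorem 2, bounded scatter dimension does not suffice for GF-$k$-CEN with parameter $k$ alone. An earlier separation in this spirit is due to [Feldmann and Vu, 2022], who showed that capacitated $k$-center has a scheme parameterized by $k$ and the doubling dimension, but not by $k$ and the highway dimension unless FPT $=$ W[1]. For fixed Euclidean dimension and a fixed number of groups, [Kar *et al.*, 2026] obtained time subexponential in $k$, using continuous centers and a multiplicative violation.

## 2 Preliminaries

Let $[N]=\{1,\dots,N\}$. The elements of a finite metric space $(X,d)$ are called *locations*, and $B(c,r)=\{x\in X: d(c,x)\le r\}$. We assume that spaces have descriptions of length polynomial in $|X|$, from which rational multiples of distances can be compared in polynomial time.

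**Definition 1** (the GF-$k$-CEN problem)**.** *An instance on $X$ consists of an integer $k$, a set $C$ of $n$ points, groups $C_1,\dots,C_m\subseteq C$, and vectors $\vec\alpha,\vec\beta\in[0,1]^m$. Each point is placed at a location and lies in at most $\Delta$ groups. Each location holds one or more points. A set $Q\subseteq C$ has violation at most $\lambda$ if*
$$\alpha_h|Q|-\lambda\le|Q\cap C_h|\le\beta_h|Q|+\lambda\qquad\text{for all }h\in[m],$$
*and it is fair if this holds with $\lambda=0$. A solution assigns $C$ to at most $k$ centers in $X$, and its cost is the largest assignment distance. The goal is a minimum-cost solution whose clusters are fair.*

A disjoint union of fair sets is fair. Hence an instance is feasible exactly when $C$ is fair, which we assume. Let $\tau_f$ be the optimal cost. A $(\rho,\lambda)$-approximation returns a solution of cost at most $\rho\tau_f$ whose clusters have violation at most $\lambda$.

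**Definition 2** (candidate sets)**.** *Given $\rho\ge1$ and $r\ge 0$, a location $e$ dominates $c$ if $B(c,r)\subseteq B(e,\rho r)$. A candidate set is a set $E\subseteq X$ that contains a dominator of every location. The radius $r$ is $k$-covering if $X$ is a union of $k$ balls of radius $r$. Let $\Gamma_\rho(X,k)$ be the maximum, over $k$-covering radii, of the size of a smallest candidate set.*

**Definition 3** (candidate ratio)**.** *A class $\mathcal M$ is $\rho$-tame if, for all $k$ and $\delta>0$, every sufficiently large $X\in\mathcal M$ has $\Gamma_\rho(X,k)\le|X|^\delta$. Let $\rho^*(\mathcal M)=\inf\{\rho\ge1:\mathcal M\text{ is }\rho\text{-tame}\}$.*

The triangle inequality gives $\Gamma_2(X,k)\le k$, so $\rho^*\le2$. The candidate sets of [Wu *et al.*, 2026] show that $\rho^*=1$ in bounded doubling dimension.

We use two known results.

**Fact 1** ([Bera *et al.*, 2019], Theorem 7 and Remark 1)**.** *Given a set $S$ of centers, one can compute in polynomial time an assignment with violation at most $4\Delta+3$ that costs no more than the best fair assignment to $S$.*

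For disjoint groups, the flow rounding of [Bercea *et al.*, 2019] can replace Fact 1. Our algorithms then have violation one in their sense.

**Fact 2** ([Chen and Lin, 2016], Theorem 4.1)**.** *For every constant $\gamma$ there are a constant $b$ and a reduction with the following properties. In time $f(\kappa)|V(G)|^b$, with $f$ computable, it maps a graph $G$ and an integer $\kappa\ge3$ to a Set Cover instance and an integer $K$ depending only on $\kappa$. If $G$ has a $\kappa$-clique, then $K$ sets cover the universe. Otherwise no $\gamma K$ sets do.*

An arbitrary class may be undecidable and may have members of only a few sizes. For this reason Theorem 1 needs a non-uniform, almost-everywhere form of FPT $\ne$ W[1].

**Hypothesis 1.** *For every $c$ there is a $\kappa$ such that $\kappa$-Clique on $N$-vertex graphs has Boolean circuits of size $N^c$ for only finitely many $N$.*

By the usual grouping of clauses, this holds if 3-SAT with $M$ clauses requires circuits of size $2^{\Omega(M)}$ for all large $M$.

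## 3 An Overview of Our Algorithms and Reductions

One algorithm serves all classes. It computes a candidate set by greedy set cover, enumerates centers from it, and applies Fact 1. The geometry is needed only to prove that small candidate sets exist.

For the converse, we start from a space without a small candidate set and sample many balls, of which any enlarged ball contains only a few. These balls represent the sets of a Set Cover instance. We view a point with two attributes as an arc of a digraph, so that fairness implies flow conservation. Each element of the universe receives a cycle, around which some cluster must carry flow. We place the arcs so that a cluster can do this only if its enlarged ball contains the entire ball of a set covering that element.

The main difficulty is that the unused arcs must also form fair clusters, whichever cover is chosen, in a space about which we know almost nothing. A constant number of helper clusters resolves this.

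## 4 Parameterized Approximation Algorithms

**Algorithm 1: An algorithm for GF-$k$-CEN**

*Input:* an instance on $X$, a rational $\rho\ge1$, and a bound $b\ge\Gamma_\rho(X,k)$.

1. For each $r\in\{d(x,y):x,y\in X\}$, compute a candidate set $E_r$ by greedy set cover.
2. For each $r$ with $|E_r|\le b(1+\ln n)$, apply Fact 1 to every nonempty $S\subseteq E_r$ with $|S|\le k$.
3. Return the cheapest assignment found.

**Lemma 1.** *Algorithm 1 is a $(\rho,4\Delta+3)$-approximation with running time $(bk)^kn^{O(1)}$.*

*Proof.* The radius $r=\tau_f$ is $k$-covering, so the greedy guarantee gives $|E_r|\le b(1+\ln n)$. Replace each optimal center by a dominator in $E_r$. As in [Bera *et al.*, 2019; Wu *et al.*, 2026], merge clusters that receive the same center. This gives a fair assignment of cost at most $\rho\tau_f$ to one of the enumerated sets, and Fact 1 applies. For each radius, at most $b^k(1+\ln n)^k\le b^k\,k!\,e^{1+\ln n}$ sets are tried. □

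If $\rho>\rho^*(\mathcal M)$, then $\mathcal M$ is $\rho$-tame, and we may assume that $\rho$ is rational. Hence $\Gamma_\rho(X,k)\le\max\{g(k),n^{1/k}\}$ for some function $g$, and Lemma 1 proves Theorem 1(1). Taking $\rho=2$ and $b=k$ gives the algorithm of Theorem 2(2). This special case follows the strategy of [Goyal and Jaiswal, 2023].

### 4.1 Graphs without a $K_{2,t}$ Minor

Theorem 2(1) follows from Lemma 1 and the next bound.

**Lemma 2.** *If $X$ is a vertex subset of a connected, weighted, $K_{2,t}$-minor-free graph $G$, then $\Gamma_{1+\varepsilon}(X,k)\le(kt/\varepsilon)^{O(1/\varepsilon^2)}$.*

*Proof.* The case $r=0$ is trivial, so scale to $r=1$. Let $Z\subseteq X$ be the centers of $k$ unit balls covering $X$. Put $\delta=\varepsilon/8$. Write $N(w,a)$ for the set of vertices of $G$ within distance $a$ of $w$, which induces a connected subgraph. Call a vertex $w$ a *gate* for $c\in X$ if every path from $c$ to $Z$ of length at most 2 meets $N(w,4\delta)$.

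*Gates give candidates.* Let $w$ be a gate for $c$, and let $e$ be a location of $X$ nearest to $w$. Take $p\in B(c,1)$ and $z\in Z$ with $d(p,z)\le1$. Shortest paths from $c$ to $p$ and from $p$ to $z$ together contain a path from $c$ to $Z$ of length at most 2. So for some $x\in\{c,z\}$, a shortest $x$–$p$ path has a vertex in $N(w,4\delta)$. Therefore
$$d(e,p)\le d(e,w)+d(w,p)\le d(x,w)+d(w,p)\le1+8\delta .$$
Thus $e$ dominates $c$, and it suffices to find a small set containing a gate for every $c$.

*Connectors.* Suppose $d(w,w')>2\delta$. A *connector* for $(w,w')$ is a connected subgraph of total length at most 3 that is disjoint from $N(w,\delta)$ and $N(w',\delta)$ and adjacent to both. Any $t$ vertex-disjoint connectors, with these two balls, would form a $K_{2,t}$ minor. So a maximal vertex-disjoint family of connectors has fewer than $t$ members. Each member has a spanning walk of length at most 6, which we cut into pieces of length at most $\delta/2$. Taking one vertex from each piece that has one gives a set $R(w,w')$ of $O(t/\delta)$ vertices. By maximality, every connector has a vertex within distance $\delta/2$ of $R(w,w')$. We fix these sets independently of $c$.

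*Finding a gate.* Given $c$, start with $w\in Z$ such that $d(c,w)\le1$. While $w$ is not a gate, perform the following phase. Choose a path $Q$ of length at most 2 from $c$ to some $w'\in Z$ that avoids $N(w,4\delta)$. During the phase, $Q$ will always start at $c$, avoid $N(w,4\delta)$, and end within distance $\delta/2$ of $w'$. In particular, $d(w,w')>3.5\delta$. Let $P$ be a shortest $c$–$w$ path, and repeat the following step.

If $P$ meets $N(w',\delta)$ at a vertex $v$, then $d(v,w)>2.5\delta$, so $d(c,w')\le d(c,v)+\delta<d(c,w)-\delta$. Replace $w$ by $w'$ and end the phase.

Otherwise, let $P^\circ$ be the part of $P$ before it first enters $N(w,\delta)$, and let $Q^\circ$ be the part of $Q$ before it first enters $N(w',\delta)$. Both contain $c$ and avoid both balls, so $P^\circ\cup Q^\circ$ is a connector. It has a vertex $v$ within distance $\delta/2$ of some $x\in R(w,w')$.

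- If $v\in P^\circ$, then $d(v,w)>\delta$, so $d(c,x)<d(c,w)-\delta/2$. Replace $w$ by $x$ and end the phase.
- Otherwise $v\in Q^\circ$ and $d(v,w')>\delta$, so $v$ is more than $\delta/2$ from the end of $Q$. Truncate $Q$ at $v$, replace $w'$ by $x$, and continue the phase.

Each phase has $O(1/\delta)$ steps and decreases $d(c,w)$ by at least $\delta/2$. So the process reaches a gate after $O(1/\delta^2)$ updates. Each update replaces $w$ or $w'$ by a member of $Z\cup\{w'\}\cup R(w,w')$. Over all $c$, there are thus only $(k+t/\delta)^{O(1/\delta^2)}$ possible final vertices. □

### 4.2 Euclidean Spaces

The algorithm of Theorem 3 follows from Lemma 1 and the next bound, after rescaling $\varepsilon$.

**Lemma 3.** *Every finite Euclidean set $X$ has $\Gamma_{\rho_E+2\varepsilon}(X,k)\le(1/\varepsilon)^{O(k)}$.*

*Proof.* Scale to $r=1$, and let $Z$ be the centers of $k$ covering balls. Write $x=x'+x''$, where $x'$ is the orthogonal projection of $x$ onto the affine hull of $Z$. Then $\|x''\|\le1$ for all $x\in X$. Consider $c\in X$ with $\sigma=\|c''\|$, and any $p\in B(c,1)$.

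*Case $\sigma\ge s$.* Choose $z\in Z$ with $\|c-z\|\le1$, and let $\theta=\|p''\|$. Put $\varphi=\arcsin\sigma$ and $\psi=\arcsin(\theta-\sigma)$. Then $\|c'-z\|\le\cos\varphi$ and $\|p'-c'\|\le\cos\psi$, so
$$\|p-z\|^2\le(\cos\varphi+\cos\psi)^2+(\sin\varphi+\sin\psi)^2=2+2\cos(\varphi-\psi).$$
Since $\theta-\sigma\le1-\sigma\le\sigma$, we have $0\le\varphi-\psi\le\pi$, and the bound increases with $\theta$. At $\theta=1$ it equals $1+\omega(\sigma)^2\le\rho_E^2$. Hence $z$ dominates $c$.

*Case $\sigma<s$.* Partition these locations into $(1/\varepsilon)^{O(k)}$ classes, so that any $c,e$ in one class satisfy $\|c'-e'\|\le\varepsilon$ and $\big|\|c''\|^2-\|e''\|^2\big|\le\varepsilon$. This is possible because the projections lie in $k$ unit balls of dimension less than $k$.

In each class, select a maximal subset whose distinct members satisfy $\langle c'',e''\rangle<-\varepsilon$. If it has $j$ members, expanding the squared norm of the sum of their orthogonal parts gives $0\le j-j(j-1)\varepsilon$. Thus $j\le1+1/\varepsilon$.

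A selected location dominates itself. Any other $c$ has a selected $e$ in its class with $\langle c'',e''\rangle\ge-\varepsilon$, and hence $\|c''-e''\|^2\le2s^2+2\varepsilon$. Consequently,
$$\begin{aligned}\|p-e\|^2&=\|p'-e'\|^2+\|p''-c''\|^2+2\langle p'',c''-e''\rangle+\|e''\|^2-\|c''\|^2\\&\le\|p-c\|^2+3\varepsilon+2\sqrt{2s^2+2\varepsilon}+\varepsilon\\&\le\rho_E^2+6\varepsilon\le(\rho_E+2\varepsilon)^2 .\end{aligned}$$
So $Z$ and the selected locations form a candidate set. □

## 5 Matching Lower Bounds

A *$(\rho,q,\mu)$-obstruction* in $X$ consists of a $q$-covering radius $r$ and a sequence of locations, such that each $e\in X$ dominates fewer than $\mu$ terms of the sequence. A standard greedy and sampling argument produces long obstructions.

**Lemma 4.** *If $\mathcal M$ is not $\rho$-tame, there are constants $q$, $\mu$ and $\delta>0$ such that arbitrarily large $X\in\mathcal M$ have a $(\rho,q,\mu)$-obstruction of length $\lceil|X|^\delta\rceil$.*

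*Proof.* Write $\nu=|X|$. For some $q$ and $\delta>0$, arbitrarily large $X\in\mathcal M$ have a $q$-covering radius at which every candidate set has more than $\nu^{3\delta}$ members.

Start with $Y=X$. While $Y\neq\emptyset$ and some location dominates at least a $\nu^{-2\delta}$ fraction of $Y$, delete from $Y$ everything that it dominates. If $Y$ became empty, we would have a candidate set of size at most $\nu^{2\delta}\ln\nu+1$, which is impossible for large $\nu$. So the process stops with $Y\ne\emptyset$.

Sample $\lceil\nu^\delta\rceil$ terms independently and uniformly from $Y$, and let $\mu=\lceil2/\delta\rceil$. A fixed location dominates $\mu$ or more terms with probability at most $(2\nu^{-\delta})^\mu$, which is less than $1/\nu$ for large $\nu$. A union bound finishes the proof. □

### 5.1 The General Reduction

**Lemma 5.** *Fix $q$, $\mu$ and $\eta$. Suppose we are given sets $F_1,\dots,F_N\subseteq U$, an integer $K\ge1$, and a $(\rho,q,\mu)$-obstruction of radius $r$ and length at least $q2^q(N+\mu)$ in a space $X$ with $\nu\ge3$ locations. In time polynomial in $K$ and the input size, we can build a feasible instance on $X$ with $k=K+q+\mu$, $\Delta=2$ and $\vec\alpha=\vec\beta$ such that:*

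1. *If $K$ sets cover $U$, then $\tau_f\le r$.*
2. *If some solution has cost at most $\rho r$ and violation at most $n^{1-\eta}$, then $\mu k$ sets cover $U$.*

*Proof.* **Geometry.** Find $z_1,\dots,z_q$ whose $r$-balls cover $X$, and partition $X$ into cells $A_l\subseteq B(z_l,r)$. By the pigeonhole principle, some $N+\mu$ terms of the obstruction lie in one cell, say $A_1$, and have $r$-balls that meet exactly the same cells $A_l$, $l\in\Lambda$. Name these terms $c_1,\dots,c_N$ and $h_1,\dots,h_\mu$. The term $c_j$ represents $F_j$, and the terms $h_i$ are the *helpers*. Fix the following choices.

- For $e\in X$, let $h(e)$ be a helper that $e$ does not dominate. One exists because $e$ dominates fewer than $\mu$ terms.
- For a helper $h$ and $l\in\Lambda$, let $y(h,l)\in B(h,r)\cap A_l$.
- For $c,e\in X$, let $w(c,e)\in B(c,r)\setminus B(e,\rho r)$ if $e$ does not dominate $c$. Otherwise let $w(c,e)=c$.

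**Groups.** For each $u\in U$, take a separate oriented cycle with $\nu$ edges, labeled $(u,e)$ for $e\in X$. Let $V$ be the set of all their vertices. Each data point will be an arc with endpoints in $V$, placed at a location in $X$. Loops and parallel arcs are allowed.

For each $v\in V$, the arcs with tail $v$ form one group, and the arcs with head $v$ form another. All lower and upper bounds equal $1/|V|$. A set of arcs is then fair exactly when it is *regular*, meaning that all its in-degrees and out-degrees are equal.

An *arc pair* of a cycle edge consists of a forward and a backward arc on that edge. A *loop pair* consists of one loop at each endpoint. Either kind of pair adds one to the in-degree and the out-degree of both endpoints.

**Points.** For every edge $a=(u,e)$, create the following.

- (P1) For each $j$ with $u\in F_j$, an arc pair of $a$. Place its forward arc at $w(c_j,e)$. Place its backward arc at $y(h(e),l)$, where $A_l$ is the cell containing $w(c_j,e)$.
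- (P2) One more forward arc, placed at $w(h(e),e)$.
- (P3) For each $l\in\Lambda$, a loop pair of $a$, placed at $y(h(e),l)$.

Both arcs of a (P1) pair lie in the same cell. Let $M_{a,l}$ be the number of (P1) pairs of $a$ in $A_l$. For $v\in V$, $l\in[q]$ and $i\in[\mu]$, define
$$D_l(v)=K|A_l|-(K-1)\mathbf 1_{l=1}+\sum_{a\ni v}M_{a,l},\qquad D'_i(v)=|\Lambda|\cdot\big|\{(u,e)\ni v: h(e)=h_i\}\big| ,$$
and let $D$ be the largest of these numbers. For every $v\in V$, add the following loops at $v$.

- (P4) $K$ loops placed at every location.
- (P5) $D-D_l(v)$ loops placed at $z_l$ for each $l$, and $D-D_i'(v)$ loops placed at $h_i$ for each $i$.

Every location is now occupied. Every in-degree and out-degree equals $K+(q+\mu)D$, so the instance is feasible. Finally, if there are $n_1$ points so far, replace each by $L=(3\nu kn_1)^{\lceil1/\eta\rceil}$ copies. Thus $n=Ln_1$.

**Proof of (1).** It suffices to cluster the points before copying. Let $F_{j_1},\dots,F_{j_K}$ cover $U$, and choose $i(u)\in[K]$ with $u\in F_{j_{i(u)}}$. We form $K$ *selector* clusters at the $c_{j_i}$, $\mu$ helper clusters at the $h_i$, and $q$ *base* clusters at the $z_l$.

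Consider an edge $a=(u,e)$. Let $j=j_{i(u)}$, and let $A_{l^*}$ be the cell containing the (P1) pair of $a$ created for $j$. Assign the points of $a$ as follows.

- Selector $i(u)$ takes the forward arc of this pair.
- Helper $h(e)$ takes its backward arc, the (P2) arc, and the (P3) pairs with $l\ne l^*$.
- Every other point of $a$ goes to the base cluster of its cell.

The helper receives $|\Lambda|$ pairs of $a$. Base $l^*$ loses one arc pair and receives one loop pair. Hence every base $l$ receives exactly $M_{a,l}$ pairs of $a$, regardless of the cover.

Selector $i$ now holds the whole cycle of every $u$ with $i(u)=i$. For each vertex of the other cycles, it takes one (P4) loop from its own location and becomes regular of degree 1. In total, the selectors remove $K-1$ loops per vertex from $A_1$.

The remaining (P4) loops go to the base clusters of their cells, and the (P5) loops go to the clusters for which they were created. By the definitions of $D_l$ and $D_i'$, all base and helper clusters are regular of degree $D$. Every point is within distance $r$ of its center. Merging clusters with the same center gives $\tau_f\le r$.

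**Proof of (2).** Take a solution of cost at most $\rho r$ and violation $\lambda\le n^{1-\eta}$. Let $J$ be the set of indices $j$ such that some center dominates $c_j$. Then $|J|\le\mu k$. Suppose that some $u\in U$ lies in no $F_j$ with $j\in J$.

For a cluster $Q$ and $e\in X$, let $\phi_Q(e)$ be the number of forward arcs minus the number of backward arcs of $(u,e)$ in $Q$. At every vertex, the in-degree and the out-degree of $Q$ are both within $\lambda$ of $|Q|/|V|$. So the values of $\phi_Q$ on consecutive edges differ by at most $2\lambda$.

Now let $e$ be the center of $Q$. It dominates neither $h(e)$ nor any $c_j$ with $u\in F_j$. Hence all forward arcs of $(u,e)$ are placed outside $B(e,\rho r)$, and $\phi_Q(e)\le0$. It follows that $\phi_Q\le2\lambda\nu$ on the whole cycle.

On any one edge, the values $\phi_Q$ of all clusters sum to $L$, by (P1) and (P2). Therefore
$$L\le2\lambda\nu k\le2\nu kn_1L^{1-\eta}<L,$$
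a contradiction. So the sets indexed by $J$ cover $U$. □

*Proof of Theorem 1(2).* The class is not $\rho$-tame, so Lemma 4 supplies $q$, $\mu$ and $\delta$. Apply Fact 2 with $\gamma=\mu(1+q+\mu)$, so that $\mu k\le\gamma K$, and let $b$ be the resulting exponent. Suppose the excluded approximation algorithm exists.

Fix $\kappa\ge3$. Take a large space from Lemma 4, with $\nu$ locations, and consider graphs $G$ on $N_0=\lfloor\nu^{\delta/(2b)}\rfloor$ vertices. Fact 2 produces at most $f(\kappa)\nu^{\delta/2}$ sets, so the obstruction is long enough for Lemma 5. On the resulting instance, the algorithm returns cost at most $\rho r$ if and only if $G$ has a $\kappa$-clique.

Hard-wire the space, its balls of radii $r$ and $\rho r$, the obstruction and the advice. This gives a circuit of size $f'(\kappa)\nu^{O(1)}$. For large $\nu$, the size is at most $N_0^c$, with $c$ independent of $\kappa$. For every $\kappa$ this happens for infinitely many $N_0$ (the cases $\kappa<3$ are trivial), contradicting Hypothesis 1. □

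If obstructions of every length, with fixed $q$ and $\mu$, can be constructed in polynomial time, then Fact 2 and Lemma 5 form an ordinary FPT reduction. In that case FPT $\ne$ W[1] suffices.

### 5.2 Euclidean Spaces

The next lemma completes the proof of Theorem 3.

**Lemma 6.** *For fixed $1\le\rho<\rho_E$, Euclidean $(\rho,4,3)$-obstructions of length $N$ can be constructed in time polynomial in $N$.*

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^{N+1}$. Put
$$a=\sqrt{1-s^2},\qquad b=\sqrt{2s-s^2},\qquad g=\sqrt{\sqrt2\,s-s^2}.$$
Since $s>1/\sqrt2$, both $b$ and $g$ exceed $a$. Let $X$ consist of $a\mathbf e_0$, $g\mathbf e_0$, $\pm b\mathbf e_0$ and, for $i,j\in[N]$ with $i\ne j$,
$$c_j=s\mathbf e_j,\qquad p_{ij}=g\mathbf e_0+\frac{\mathbf e_j-\mathbf e_i}{\sqrt2},\qquad y_j^\pm=\pm b\mathbf e_0+\mathbf e_j .$$
The unit balls around the first four locations cover $X$, and $B(c_j,1)$ contains $p_{ij}$ and $y_j^\pm$.

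We have $\|p_{ij}-c_i\|^2=1+2\sqrt2\,s=\rho_E^2$, so $c_i$ does not dominate $c_j$ for $j\ne i$. Every location $x$ other than the $c_i$ has $|x_0|\ge a$ and at most two further nonzero coordinates. If $x_j=0$, then one of $y_j^\pm$ has squared distance at least $(a+b)^2+1=\rho_E^2$ from $x$. Thus each location dominates at most two of $c_1,\dots,c_N$.

To obtain rational coordinates, fix a rational $\xi>0$ with $\rho(1+\xi)<\rho_E-\xi$. Every location has at most three nonzero coordinates. So fixed rational approximations of $s,a,b,g$ and $1/\sqrt2$ change all distances by at most $\xi$, independently of $N$. Then use the radius $r=1+\xi$. □

### 5.3 Disjoint Groups

*Proof of the lower bound in Theorem 2(2).* Take an instance from Fact 2 with $\gamma=2$. We may assume that the sets $F_1,\dots,F_N$ are nonempty and have union $U$. Use $K_{2,N}$ with unit lengths and sides $\{a,b\}$ and $\{c_1,\dots,c_N\}$. There is one group for each $u\in U$, and there are two further groups $A$ and $B$.

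- Group $u$ has $N$ points spread over the $c_j$ with $u\in F_j$, at least one at each, and $K-1$ points at $a$.
- Group $A$ has $N+K-1$ points at $a$.
- Group $B$ has $N-1$ points at $a$ and $K$ points at $b$.

All groups have the same size. Set all bounds to $1/(|U|+2)$ and let $k=K+1$. Replace each of these $n_1$ points by $L=(5n_1)^{\lceil1/\eta\rceil}$ copies.

Suppose $F_{j_1},\dots,F_{j_K}$ cover $U$. Choose $i(u)$ as in Lemma 5, and work before copying. Cluster $i$, centered at $c_{j_i}$, takes one $A$-point from $a$ and one $B$-point from $b$. For each $u$ it also takes one point, from $c_{j_i}$ if $i=i(u)$ and from $a$ otherwise. Exactly $N-1$ points of each group remain, none of them at $b$, and we assign them to $a$. Hence $\tau_f\le1$.

Conversely, consider a solution of cost less than 2 and violation $\lambda\le n^{1-\eta}$. Suppose some $u$ lies in no $F_j$ for which $c_j$ is a center. Then the $NL$ points of group $u$ at the $c_j$ are assigned to $a$ or $b$. A cluster at $b$ has no $A$-points, so it takes at most $2\lambda$ of them. A cluster at $a$ has at most $(N-1)L$ points of $B$, so it takes at most $(N-1)L+2\lambda$ of them. Thus $L\le4\lambda\le4n_1L^{1-\eta}<L$, a contradiction. So at most $K+1\le2K$ sets cover $U$, and the theorem follows from Fact 2. □

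**Remark.** Theorem 1(2) fails if $\Delta=2$ is replaced by $\Delta=1$ while keeping $\vec\alpha=\vec\beta$. Consider spaces in which each location $x$ has one antipode $\bar x$ at distance 2, and all other nonzero distances are 1. Two unit balls cover such a space, and for $r=1$ and $\rho<2$ each location dominates only itself. So $\rho^*=2$.

For disjoint groups with exact proportions, costs 0 and 2 are trivial. Treat any ungrouped points as one more group, and let $u_x$ be the minimum, over groups, of the fraction of the group not placed at $\bar x$. A fair cluster takes the same fraction of every group, and any two centers reach all locations. By Hall's condition, a set $S$ admits a fractional fair assignment of cost at most 1 exactly when $\sum_{x\in S}u_x\ge1$. Choosing the $k$ largest values $u_x$ and applying flow rounding gives ratio 1 with constant violation in polynomial time.

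## 6 Conclusions

With two or more protected attributes, enumerating a candidate set built from distances alone attains the FPT approximation threshold of GF-$k$-CEN on every class of metrics, under Hypothesis 1. Finding the threshold of a class is therefore a question about containment of balls, which we answered for minor-closed classes and Euclidean spaces. Our lower bounds use an unbounded number of groups. We leave open the general classification for a fixed number of groups and for disjoint groups, including the Euclidean threshold in those settings.
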